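# Online Learning of Disjunctions via Offline Greedy Pruning: A Competitive Ratio of $\tilde O(n^{1/4})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by sequential screening decisions in which no simple rule fits the data exactly, we consider online prediction against the best Boolean disjunction in hindsight. With $n$ variables, the classical efficient algorithms guarantee only $O(n)$ mistakes per mistake of the best disjunction. Blum (1998) asked whether this factor can be reduced to $n^{a}$ for some $a<1$. We show that it can. We give a deterministic polynomial-time algorithm that makes at most $O(n^{1/4}\log^{3/4}n)\cdot\mathrm{OPT}+O(n^3\log^4 n)$ mistakes on every sequence. The algorithm combines an offline greedy pruning procedure that is robust to local errors with the Perceptron, viewed as a Blackwell approachability strategy. The guarantee is new even for i.i.d. data, where it improves the factor $n^{1/3+\beta}$ of Awasthi, Blum, and Sheffet (2010) for agnostic PAC learning. We also extend it to costly or one-sided feedback, changing benchmarks, and malicious noise.

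**Keywords:** Blackwell approachability, Offline-to-online, Mistake bounds, Agnostic learning, Disjunctions.

## 1. Introduction

Many repeated decisions are well described by a disjunction. A transaction is flagged if it shows any of several warning signs, and a customer rejects a product if it has any of several unacceptable features. A decision-maker who does not know the relevant attributes faces exponentially many candidate rules. If one rule is always right, eliminating attributes learns it with $O(n)$ mistakes. The problem is much harder when the best rule is sometimes wrong, since even finding that rule in hindsight is NP-hard.

We work in the adversarial online setting. In each round the learner sees an example with $n$ binary attributes, predicts its label, and then observes the label. Let $\mathrm{OPT}$ be the number of mistakes of the best disjunction. The Winnow algorithm (Littlestone 1988) makes $O(r(\mathrm{OPT}+\log n))$ mistakes when that disjunction has $r$ literals (Blum 1998, Theorem 6). In general this gives a factor of order $n$. Among the open problems in his survey, Blum (1998) raised the following question.

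> *Can a polynomial-time algorithm make at most $c\cdot\mathrm{OPT}+\mathrm{poly}(n)$ mistakes on every sequence, with $c=n^{a}$ for some $a<1$?*

Sublinear factors are known for i.i.d. examples. The work of Peleg (2007) gives $\tilde O(\sqrt n)$, and Awasthi et al. (2010) obtain $O(n^{1/3+\beta})$ for every constant $\beta>0$. These algorithms process the whole sample before predicting. Under cryptographic assumptions, there is no generic way to turn efficient batch learners into efficient online learners (Blum 1994). The transformation of Kakade et al. (2009) does not apply either, because our loss is linear only in a vector indexed by all $2^n$ examples.

Our contributions are as follows.

**A sublinear competitive ratio.** We answer the question above affirmatively, with $c=O(n^{1/4}\log^{3/4}n)$ (Theorem 2). The algorithm is deterministic. Its additive term and its time per round do not depend on the horizon.

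**A robust greedy procedure and its online counterpart.** Our construction resembles the approach of Niazadeh et al. (2021). They express the requirement of each greedy step as a vector payoff. They then prove that the offline guarantee survives when the payoffs are only nearly right in aggregate, and enforce this condition online by approachability. Our greedy procedure deletes variables from individual examples in $O(\log n)$ passes. We show that if the cumulative payoffs of the passes stay near zero, then every disjunction errs on an $\tilde\Omega(n^{-1/4})$ fraction of the sequence (Theorem 1). A Blackwell strategy forces the learner's own mistakes to form such a sequence.

**Applications.** Online-to-batch conversion gives a polynomial-time agnostic PAC learner with error $\tilde O(n^{1/4})\cdot\mathrm{opt}+\epsilon$. To our knowledge, this is the first improvement on the exponent $1/3$. The same factor applies under partial feedback, against a changing disjunction, and under malicious noise. Table 1 lists the main comparisons.

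**Table 1.** Factors achievable in polynomial time against arbitrary disjunctions on $n$ variables.

| Setting | This paper | Best prior factor known to us |
|---|---|---|
| Online, full information | $O(n^{1/4}\log^{3/4}n)$ | $O(n)$, by Winnow |
| Online, costly or one-sided feedback | $O(n^{1/4}\log^{3/4}n)$ | $O(n)$, by subsampling Winnow |
| Agnostic PAC learning | $O(n^{1/4}\log^{3/4}n)$ | $O(n^{1/3+\beta})$, Awasthi et al. (2010) |

Blum also asked about constant factors and factors of the form $r^{a}$. We do not resolve those stronger forms of the question, and we do not claim that the exponent $1/4$ is optimal.

### 1.1. Further Related Work

*Agnostic learning of disjunctions.* An efficient learner with factor one would yield an efficient PAC learner for DNF formulas (Kearns et al. 1994). Kale et al. (2016) use the online form of this problem as a source of hardness. For i.i.d. data and constant accuracy, factor one is achievable in time $2^{\tilde O(\sqrt n)}$ (Kalai et al. 2008), which Diakonikolas et al. (2025) improve to $2^{\tilde O(n^{1/3})}$.

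*Covering problems.* Finding a good disjunction is closely related to red-blue set cover. With $n$ sets, Chlamtáč et al. (2023) give an $\tilde O(n^{1/3})$-approximation for that problem and conditional hardness with exponent approaching $1/4$. Our predictor is not itself a disjunction, so we do not improve their approximation, and their lower bound does not apply to us.

*Techniques.* Discarding examples with many active variables goes back to Peleg (2007) and Awasthi et al. (2010). The latter also exploit the fact that, when no single variable predicts the label, misclassified negative examples must contain many relevant variables. Common-neighbor counts are a standard tool for finding dense subgraphs (Bhaskara et al. 2010), and Blum et al. (1998) remove outliers before running a Perceptron. Our new ingredients are a pruning rule for individual occurrences of variables and a selection rule based on squared co-occurrence counts. Both use only earlier examples.

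**Organization.** Section 2 defines the model and the Blackwell game. Section 3 describes the offline procedure and its robustness. Sections 4 and 5 give the online algorithms under full and partial feedback, and Section 6 contains the applications. Appendix A proves the robustness theorem.

## 2. Preliminaries and Notations

### 2.1. Disjunctions

We identify an example with the set $x\subseteq[n]$ of its active variables. Labels lie in $\{-1,+1\}$. For $S\subseteq[n]$, the monotone disjunction $h_S$ has $h_S(x)=+1$ if and only if $x\cap S\neq\emptyset$. The variables in $S$ are called *relevant*.

Adding a variable for each negated literal reduces general disjunctions to monotone ones and only doubles $n$. We therefore treat the monotone case, with $n\ge2$.

### 2.2. Adversarial Online Learning and Approximations

In round $\tau\in[T]$, the learner receives $x_\tau$, predicts $\hat y_\tau$, and makes a mistake if $\hat y_\tau\ne y_\tau$. Under *full information* it then observes $y_\tau$. The benchmark is
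$$\mathrm{OPT}=\min_{S\subseteq[n]}\big|\{\tau\in[T]:h_S(x_\tau)\neq y_\tau\}\big|.$$

**Definition 1 (Competitive ratio).** A learner is $\alpha$-competitive if it makes at most $\alpha\cdot\mathrm{OPT}+\mathrm{poly}(n)$ mistakes on every sequence.

### 2.3. Blackwell Sequential Games and Approachability

We need one simple game with vector payoffs (Blackwell 1956). In each round a vector $\phi_\tau\in\mathbb R^d$ is revealed, which may depend arbitrarily on the past. Player 1 picks $\hat y_\tau\in\{-1,+1\}$, player 2 picks $y_\tau\in\{-1,+1\}$, and the payoff is $\frac12(y_\tau-\hat y_\tau)\phi_\tau$. Player 1 wants to keep the cumulative payoff $W$ near the target set $\{0\}$.

Blackwell's strategy makes each new payoff have nonpositive inner product with $W$. In this game it coincides with the Perceptron, and the next lemma is the familiar norm bound of Novikoff (1962).

**Lemma 1.** *Suppose that $\|\phi_\tau\|_2\le R$ in every round, and that player 1 picks $+1$ exactly when $\langle W,\phi_\tau\rangle\ge0$. Then after $t$ mistakes, $\|W\|_2\le R\sqrt t$.*

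*Proof.* The payoff is zero in a round without a mistake. In a round with a mistake it is $y_\tau\phi_\tau$, and $y_\tau\langle W,\phi_\tau\rangle\le0$. Hence $\|W\|_2^2$ grows by at most $R^2$. ∎

## 3. The Offline Problem: Iterative Greedy Pruning

The offline procedure receives a labeled sequence $(x_t,y_t)_{t\in[M]}$ and attaches a *test vector* $\phi_t$ to each example. If the labels are nearly uncorrelated with the tests, we want to conclude that no disjunction fits the sequence well. The original variables are too weak to serve as tests.

**Example 1.** Consider a block of $2n$ examples: the $n$ singletons labeled $+1$, the set $[n]$ labeled $-1$, and $n-1$ empty sets labeled $-1$. The labels sum to zero, and each variable appears once with each label. Nevertheless, $h_{[n]}$ errs only once in the block. One negative example has cancelled $n$ positive ones.

Pruning limits such cancellation. Throughout, we use the parameters
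$$L=\lceil\log_2(32n+1)\rceil,\qquad \alpha=\big\lceil256\,(nL^3)^{1/4}\big\rceil,\qquad P=(64nL^2)^2,\qquad M=32nP,$$
$$\sigma=\frac{L^2}{P},\qquad \theta=\frac{32L\sigma}{\alpha},\qquad \Delta=\frac{P}{8L}.$$
Here $L$ is the number of subproblems, $\alpha$ is the target ratio, and $P$ is the initial value of every counter. The numbers $\sigma$ and $\theta$ are pruning thresholds, and $\Delta$ is the tolerated error.

Subproblem $\ell\in[L]$ makes one pass over the sequence. It replaces each set $z_t^{(\ell-1)}$ by a subset $z_t^{(\ell)}$, starting from $z_t^{(0)}=x_t$. For $0\le\ell\le L$, define the *counters*
$$c_t^{(\ell)}(j)=P+\big|\{s<t: j\in z_s^{(\ell)}\}\big|.$$
They satisfy
$$P\le c_t^{(\ell)}(j)<P+M\le2^LP.\tag{1}$$
For $\ell,k\in[L]$ and $i,j\in[n]$, with $i=j$ allowed, define the *co-occurrence counts*
$$B_t^{(\ell,k)}(i,j)=\Big|\big\{s<t:\ y_s=-1,\ \ i,j\in z_s^{(\ell)},\ \ c_s^{(\ell-1)}(i)<2^kP\big\}\Big|.$$
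By (1), the last condition always holds when $k=L$. We write $B_t^{(\ell)}=B_t^{(\ell,L)}$.

---

**Algorithm 1: Offline-Prune**

**Input:** a labeled sequence $(x_t,y_t)_{t\in[M]}$.

Set $z_t^{(0)}\leftarrow x_t$ for all $t$. For each subproblem $\ell=1,\dots,L$ and each position $t=1,\dots,M$:

1. *Size rule.* If $\sum_{j\in z_t^{(\ell-1)}}1/c_t^{(\ell-1)}(j)>\sigma$, set $z_t^{(\ell)}\leftarrow\emptyset$.
2. *Overlap rule.* Otherwise, set
$$z_t^{(\ell)}\leftarrow\Big\{i\in z_t^{(\ell-1)}:\ \sum_{j\in z_t^{(\ell-1)}}\frac{B_t^{(\ell)}(i,j)}{c_t^{(\ell-1)}(j)^2}\le\theta\Big\}.$$

**Output:** the test vectors $\phi_1,\dots,\phi_M$ defined below.

---

The overlap rule deletes $i$ from an example that closely resembles the earlier negative examples containing $i$.

The test vector $\phi_t$ has three kinds of coordinates.

- One *constant* coordinate equals $1$.
- For $\ell\in[L]$ and $j\in[n]$, a *presence* coordinate equals $\mathbf 1[j\in z_t^{(\ell)}]$.
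- For $\ell,k\in[L]$ and $i,j\in[n]$, a *selection* coordinate equals
$$\psi_t^{(\ell,k,i)}(j)=\frac{w_t^{(\ell,k,i)}(j)}{\sum_{j'}w_t^{(\ell,k,i)}(j')},\qquad\text{where}\quad w_t^{(\ell,k,i)}(j)=\mathbf 1[j\in z_t^{(\ell)}]\,\frac{B_t^{(\ell,k)}(i,j)^2}{c_t^{(\ell-1)}(j)^3}.$$

We use the convention $0/0=0$. Each $\psi_t^{(\ell,k,i)}$ is either zero or a probability distribution on the variables of $x_t$. Therefore
$$\|\phi_t\|_2^2\le1+nL+nL^2\le2nL^2.\tag{2}$$

### 3.1. Approximation with Robustness to Local Errors

Each example is processed with its own counters, and we will control the payoffs $y_t\phi_t$ only in aggregate. The following definition and theorem play the role of extended robustness in Niazadeh et al. (2021).

**Definition 2 (Balanced sequence).** A labeled sequence of length $M$ is *balanced* if its test vectors satisfy
$$\Big\|\sum_{s\le t}y_s\phi_s\Big\|_2\le\Delta\qquad\text{for every }t\in[M].$$

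**Theorem 1 (Robustness of greedy pruning).** *On a balanced sequence, every monotone disjunction misclassifies more than $M/\alpha$ examples.*

The proof is in Appendix A. The following informal calculation, which ignores logarithms and is not used later, explains the exponent.

Suppose that each variable appears in a fraction $p$ of the examples, that $|S|\approx1/p$, and that $h_S$ errs on a fraction $1/\alpha$. Balance then forces a misclassified negative example to contain about $\alpha$ relevant variables. Fix $i\in S$. Among the negative examples containing $i$, let $b(j)$ be the fraction that also contain $j$. Then $\sum_{j\in S}b(j)\approx\alpha$, while the overlap rule ensures $\sum_jb(j)^2\lesssim np/\alpha$.

Now select a variable $j$ from a positive example with probability proportional to $b(j)^2$. By Cauchy–Schwarz, the selected variable is relevant with probability at least about
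$$\frac{(p\alpha)^2}{p\cdot np/\alpha}=\frac{\alpha^3}{n}.$$
In a negative example, that probability is at most about $1/\alpha$. Balance makes the two probabilities nearly equal, so $\alpha^4\lesssim n$.

**Example 1 (continued).** Repeat the block $16P$ times, and suppose that $n>33L^2$. All counters are below $33P$, so the size rule erases every copy of $[n]$. The singletons survive. Each presence coordinate accumulates a payoff of $16P>\Delta$, so the sequence is not balanced.

## 4. Online Algorithm under Full Information Feedback

### 4.1. Blackwell Reducibility

To use the game of Section 2.3, the learner must know the test vector before it sees the label.

**Lemma 2.** *The sets $z_t^{(0)},\dots,z_t^{(L)}$ and the vector $\phi_t$ depend only on $x_t$ and $(x_s,y_s)_{s<t}$. Given the counters and co-occurrence counts, they can be computed with $O(n^2L^2)$ arithmetic operations.*

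*Proof.* Use induction on $t$. The counters and co-occurrence counts at position $t$ are determined by earlier positions. Given them, the two pruning rules and the definition of $\phi_t$ involve only $x_t$. The operation count is dominated by the $n^2L^2$ selection coordinates. ∎

We may thus exchange the two loops of Algorithm 1. Each arriving example passes through the $L$ subproblems in order, and each subproblem hands its output to the next. In Niazadeh et al. (2021), every subproblem has its own action and its own Blackwell algorithm. Here the subproblems share one action, the prediction, so we concatenate their payoffs into one game.

### 4.2. Offline-to-Online Transformation

#### 4.2.1. Overview of the Algorithm

The learner works in phases. It keeps the list of its mistakes in the current phase, and treats a new example as a tentative next entry of that list. The entry is kept only if the prediction is wrong.

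---

**Algorithm 2: Online-Prune**

Start with an empty list $\mathcal H$ and $W=0$. In each round:

1. Receive $x$. Compute the test vector $\phi$ that Algorithm 1 assigns to $x$ when $x$ is appended to $\mathcal H$.
2. Predict $+1$ if $\langle W,\phi\rangle\ge0$, and $-1$ otherwise.
3. Observe $y$. If the prediction was wrong, append $(x,y)$ to $\mathcal H$, update the counts, and set $W\leftarrow W+y\phi$.
4. If $|\mathcal H|=M$, the phase is complete. Reset $\mathcal H$, $W$, and all counts.

---

#### 4.2.2. Mistake Analysis

**Theorem 2 (Full information mistake bound).** *Algorithm 2 is deterministic and takes $\mathrm{poly}(n)$ time per round. On every sequence, its number of mistakes is at most*
$$\alpha\cdot\mathrm{OPT}+M=O\big(n^{1/4}\log^{3/4}n\big)\cdot\mathrm{OPT}+O\big(n^3\log^4n\big).$$

*Proof.* Consider a complete phase, and let $(x_t,y_t)_{t\in[M]}$ be its list of mistakes. By Lemma 2, the vectors used in those rounds are exactly the test vectors of this list. After the $t$-th mistake, $W=\sum_{s\le t}y_s\phi_s$. Lemma 1 and (2) give
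$$\|W\|_2\le\sqrt{2nL^2\cdot M}=8nL\sqrt P=\frac{P}{8L}=\Delta.$$
The list is therefore balanced. By Theorem 1, the best disjunction errs more than $M/\alpha$ times during the phase.

It follows that there are at most $\alpha\cdot\mathrm{OPT}/M$ complete phases. Each contains $M$ mistakes of the learner, and the last incomplete phase contains fewer than $M$.

For the running time, Lemma 2 bounds the number of operations per round. All counts are below $P+M$, so each test coordinate is a rational number with $\mathrm{poly}(n)$ bits. Each coordinate of $W$ is a signed sum of at most $M$ such numbers. Exact arithmetic thus takes polynomial time. ∎

## 5. Online Algorithm under Partial Feedback

Labels are often expensive to obtain. Under *costly feedback*, the learner sees a label only if it pays one unit, and its cost is its number of mistakes plus its payments. Under *one-sided feedback*, it sees the label only when it predicts $+1$, and its cost is its number of mistakes. In this section the adversary fixes the sequence in advance.

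We use random exploration, as in Helmbold et al. (2000) and the bandit Blackwell algorithm of Niazadeh et al. (2021). Since the additive term of Theorem 2 does not grow with $T$, exploration adds a term of order only $\sqrt T$.

**Theorem 3 (Partial feedback).** *Under either feedback structure, given $T$, a polynomial-time learner achieves expected cost at most $\alpha\cdot\mathrm{OPT}+2\sqrt{MT}$.*

*Proof.* If $T<M$, any learner that never pays has cost at most $T\le\sqrt{MT}$. Otherwise, let $q=\sqrt{M/T}$.

In each round, compute the prediction of Algorithm 2 and draw an independent coin $\xi_\tau\in\{0,1\}$ with mean $q$. If $\xi_\tau=0$, follow the prediction and leave the state unchanged. If $\xi_\tau=1$, obtain the label and let Algorithm 2 process the round. To obtain the label, either pay and follow the prediction (costly feedback) or predict $+1$ (one-sided feedback).

Let $e_\tau$ indicate that the prediction of Algorithm 2 is wrong. The cost of round $\tau$ is at most $e_\tau+\xi_\tau$. Let $h$ be the best disjunction on the whole sequence. Theorem 2, applied to the explored rounds, gives
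$$\sum_\tau\xi_\tau e_\tau\le\alpha\sum_\tau\xi_\tau\mathbf 1[h(x_\tau)\ne y_\tau]+M.$$
Since $\xi_\tau$ is independent of $e_\tau$, taking expectations and dividing by $q$ yields $\mathbb E\sum_\tau e_\tau\le\alpha\cdot\mathrm{OPT}+M/q$. Adding $\mathbb E\sum_\tau\xi_\tau=qT$ completes the proof. ∎

## 6. Applications to Agnostic and Noise-Tolerant Learning

### 6.1. Application to Agnostic PAC Learning

Let $\mathcal D$ be any distribution on labeled examples. Write $\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\neq y]$, and let $\mathrm{opt}=\min_S\mathrm{err}(h_S)$.

**Corollary 1 (Agnostic learning).** *Given i.i.d. samples from $\mathcal D$, one can compute in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ a polynomial-time predictor $h$ such that, with probability at least $1-\delta$,*
$$\mathrm{err}(h)\le2\alpha\cdot\mathrm{opt}+\epsilon.$$

*Proof.* We use the standard online-to-batch conversion. Run Algorithm 2 on $T=\lceil4M/\epsilon\rceil$ samples, and let $g_\tau$ be its prediction rule at the start of round $\tau$. This rule is independent of the $\tau$-th sample, and $\mathbb E[\mathrm{OPT}]\le T\cdot\mathrm{opt}$. For uniformly random $\tau$, Theorem 2 therefore gives
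$$\mathbb E[\mathrm{err}(g_\tau)]\le\alpha\cdot\mathrm{opt}+\epsilon/4.$$
By Markov's inequality, $\mathrm{err}(g_\tau)\le2\alpha\cdot\mathrm{opt}+\epsilon/2$ with probability at least $1/2$.

Generate $\lceil\log_2(2/\delta)\rceil$ independent candidates in this way. By Hoeffding's inequality, $O(\epsilon^{-2}\log(2/\delta))$ fresh samples estimate all their errors within $\epsilon/4$, with probability at least $1-\delta/2$. Return the candidate with the smallest estimate. ∎

### 6.2. Application to Malicious Noise

In the malicious noise model (see Kearns and Li 1993), clean examples are drawn from an unknown distribution and labeled by an unknown disjunction. Independently in each round, with probability $\eta$, an adversary supplies an arbitrary labeled example instead. Error is measured on clean examples.

**Corollary 2 (Malicious noise).** *For $\epsilon\in(0,1)$ and $\eta\le\epsilon/(4\alpha)$, a learner running in time $\mathrm{poly}(n,1/\epsilon)$ achieves expected error at most $\epsilon$.*

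*Proof.* Take $T$ and $g_\tau$ as above. Given the past, a mistake occurs in round $\tau$ with probability at least $(1-\eta)\,\mathrm{err}(g_\tau)$. The target disjunction errs at most $\eta T$ times in expectation. For uniformly random $\tau$, Theorem 2 gives
$$\mathbb E[\mathrm{err}(g_\tau)]\le\frac{\alpha\eta+M/T}{1-\eta}\le\epsilon.\qquad∎$$

### 6.3. Application to Changing and Richer Benchmarks

**Corollary 3 (Tracking).** *Suppose that a sequence of disjunctions, one per round, changes $K$ times and makes $m$ mistakes. Then Algorithm 2 makes at most $\alpha m+(K+1)M$ mistakes.*

*Proof.* At most $K$ complete phases contain a change. In every other complete phase, the benchmark errs more than $M/\alpha$ times, as in the proof of Theorem 2. ∎

**Corollary 4 (Richer rules).** *For every fixed $k\ge1$, there is a polynomial-time $\tilde O(n^{k/4})$-competitive learner against $k$-DNF formulas, and one against $k$-CNF formulas. The case $k=1$ covers general disjunctions and conjunctions.*

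*Proof.* A $k$-DNF formula is a monotone disjunction over at most $(2n+1)^k$ terms, which we use as variables. Negating labels and predictions handles $k$-CNF formulas. ∎

## References

Awasthi P, Blum A, Sheffet O (2010) Improved guarantees for agnostic learning of disjunctions. *COLT*.

Bhaskara A, Charikar M, Chlamtáč E, Feige U, Vijayaraghavan A (2010) Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*.

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

Blum A (1994) Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing* 23.

Blum A (1998) On-line algorithms in machine learning. In *Online Algorithms: The State of the Art*, LNCS 1442.

Blum A, Frieze A, Kannan R, Vempala S (1998) A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22.

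Chlamtáč E, Makarychev Y, Vakilian A (2023) Approximating red-blue set cover and minimum monotone satisfying assignment. *APPROX*.

Diakonikolas I, Kane DM, Ren L (2025) Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.

Helmbold DP, Littlestone N, Long PM (2000) Apple tasting. *Information and Computation* 161.

Kakade SM, Kalai AT, Ligett K (2009) Playing games with approximation algorithms. *SIAM Journal on Computing* 39.

Kalai AT, Klivans AR, Mansour Y, Servedio RA (2008) Agnostically learning halfspaces. *SIAM Journal on Computing* 37.

Kale S, Lee C, Pál D (2016) Hardness of online sleeping combinatorial optimization problems. *NeurIPS*. arXiv:1509.03600.

Kearns M, Li M (1993) Learning in the presence of malicious errors. *SIAM Journal on Computing* 22.

Kearns M, Schapire RE, Sellie LM (1994) Toward efficient agnostic learning. *Machine Learning* 17.

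Littlestone N (1988) Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.

Niazadeh R, Golrezaei N, Wang J, Susan F, Badanidiyuru A (2021) Online learning via offline greedy algorithms: Applications in market design and optimization. arXiv:2102.11050.

Novikoff ABJ (1962) On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

Peleg D (2007) Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and red-blue set cover problems. *Journal of Discrete Algorithms* 5.

## Appendix A. Proof of Theorem 1

Fix a balanced sequence, and suppose for contradiction that some $h_S$ misclassifies at most $M/\alpha$ of its examples. Let
$$N=\{s\in[M]:y_s=-1,\ x_s\cap S\ne\emptyset\},\qquad\text{so that}\quad|N|\le M/\alpha.$$
For each positive example $t$ with $x_t\cap S\neq\emptyset$, fix a *witness* $j_t\in x_t\cap S$.

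Since $L\ge6$, we have $256\le\alpha\le256L\sqrt n\le P$. Consequently,
$$\Delta\le P\le\frac M{32},\qquad\sqrt n\,\Delta\le\frac M\alpha,\qquad\frac{\sigma}{2P}\le\theta.\tag{3}$$

We also record a property of the counters. At the positions $t$ with $j\in z_t^{(\ell)}$, the values $c_t^{(\ell)}(j)$ are consecutive integers starting at $P$. Hence, whenever $j\in z_s^{(\ell)}$, comparison with an integral gives
$$\sum_{t>s:\ j\in z_t^{(\ell)}}\frac1{c_t^{(\ell)}(j)^2}\le\frac1{c_s^{(\ell)}(j)},\qquad\sum_{t>s:\ j\in z_t^{(\ell)}}\frac1{c_t^{(\ell)}(j)^3}\le\frac1{2\,c_s^{(\ell)}(j)^2}.\tag{4}$$

### A.1. Many Witnesses Survive

Let $G$ be the set of positive examples $t$ that have a witness satisfying $j_t\in z_t^{(L)}$ and $c_t^{(L)}(j_t)\ge4P$.

**Lemma 3.** $|G|\ge M/4$.

*Proof.* Balance of the constant coordinate shows that there are at least $(M-\Delta)/2\ge15M/32$ positive examples. Such an example can fail to lie in $G$ in four ways.

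*(i) It has no witness.* Then $h_S$ misclassifies it. There are at most $M/\alpha\le M/32$ such examples.

*(ii) Its witness is deleted by the size rule.* For each $\ell$, (1) gives
$$\sum_t\ \sum_{j\in z_t^{(\ell-1)}}\frac1{c_t^{(\ell-1)}(j)}\le n\sum_{u=P}^{2^LP-1}\frac1u\le nL.$$
Thus subproblem $\ell$ erases at most $nL/\sigma=nP/L$ examples by this rule. The total over all subproblems is at most $nP=M/32$.

*(iii) Its witness is deleted by the overlap rule.* Fix $\ell$ and define
$$\lambda_t=\sum_{j\in z_t^{(\ell-1)}}\frac{|\{s\in N:\ s<t,\ j\in z_s^{(\ell)}\}|}{c_t^{(\ell-1)}(j)^2}.$$
Since $j_t\in S$, every position counted by $B_t^{(\ell)}(j_t,j)$ belongs to $N$. So if the overlap rule deletes $j_t$ in subproblem $\ell$, then $\lambda_t>\theta$.

Exchange the order of summation, use $z_s^{(\ell)}\subseteq z_s^{(\ell-1)}$, and apply (4) at level $\ell-1$. This gives
$$\sum_t\lambda_t\le\sum_{s\in N}\ \sum_{j\in z_s^{(\ell)}}\frac1{c_s^{(\ell-1)}(j)}\le|N|\,\sigma.$$
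The last step holds because an example with $z_s^{(\ell)}\ne\emptyset$ has passed the size rule. Hence the overlap rule deletes at most $|N|\sigma/\theta\le M/(32L)$ witnesses in subproblem $\ell$, and at most $M/32$ in total.

*(iv) Its witness survives, but $c_t^{(L)}(j_t)<4P$.* Each variable has at most $3P$ occurrences at level $L$ with counter below $4P$. This accounts for at most $3nP=3M/32$ examples.

At least $(15-1-1-1-3)M/32\ge M/4$ examples remain. ∎

### A.2. Choosing a Subproblem

Next we find a subproblem in which, on average, a constant fraction of the earlier occurrences of a witness are negative and survive the pruning.

**Lemma 4.** *There is an $\ell\in[L]$ such that*
$$\sum_{t\in G}\frac{B_t^{(\ell)}(j_t,j_t)}{c_t^{(\ell-1)}(j_t)}\ge\frac{|G|}8.$$

*Proof.* Fix $t\in G$ and $\ell\in[L]$. Before position $t$, the variable $j_t$ occurs $c_t^{(\ell)}(j_t)-P$ times at level $\ell$. By balance of its presence coordinate, the numbers of positive and negative occurrences differ by at most $\Delta\le P$. Since $c_t^{(\ell)}(j_t)\ge c_t^{(L)}(j_t)\ge4P$, we get
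$$B_t^{(\ell)}(j_t,j_t)\ge\frac{c_t^{(\ell)}(j_t)-2P}{2}\ge\frac{c_t^{(\ell)}(j_t)}4.$$
By the AM–GM inequality and (1),
$$\frac1L\sum_{\ell=1}^L\frac{c_t^{(\ell)}(j_t)}{c_t^{(\ell-1)}(j_t)}\ge\left(\frac{c_t^{(L)}(j_t)}{c_t^{(0)}(j_t)}\right)^{1/L}\ge\frac12.$$
Combining the two bounds and summing over $t\in G$ shows that the claimed inequality holds on average over $\ell$. ∎

Fix this $\ell$ for the rest of the proof. We abbreviate
$$z_t=z_t^{(\ell)},\qquad c_t=c_t^{(\ell-1)},\qquad B_t^k=B_t^{(\ell,k)},\qquad B_t=B_t^{(\ell)},\qquad a_t=c_t(j_t).$$
Note that $z_t$ is the output of the subproblem, while $c_t$ counts occurrences in its input.

### A.3. The Selection Coordinates

**Lemma 5.** *For every $i\in[n]$ and $k\in[L]$,*
$$\sum_{t\in G}\frac{B_t^k(i,j_t)}{a_t^{3/2}}\le2\sqrt{\frac{2^kP\,\theta M}{\alpha}}.$$

*Proof.* Write $w_t=w_t^{(\ell,k,i)}$, $\psi_t=\psi_t^{(\ell,k,i)}$, and $V_t=\sum_jw_t(j)$. The left-hand side equals
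$$\sum_{t\in G}\sqrt{w_t(j_t)}=\sum_{t\in G}\sqrt{\psi_t(j_t)\,V_t}.$$
By Cauchy–Schwarz, it suffices to prove that
$$\sum_{t\in G}\psi_t(j_t)\le\frac{2M}\alpha\qquad\text{and}\qquad\sum_{t\in[M]}V_t\le2\theta\cdot2^kP.\tag{5}$$

For the first bound, let $\psi_t(S)=\sum_{j\in S}\psi_t(j)$. This quantity lies in $[0,1]$ and vanishes when $x_t\cap S=\emptyset$. It is a sum of at most $n$ coordinates of $\phi_t$, so balance gives $\sum_ty_t\psi_t(S)\le\sqrt n\,\Delta$. Using (3),
$$\sum_{t\in G}\psi_t(j_t)\le\sum_{t:\,y_t=+1}\psi_t(S)\le\sum_{t:\,y_t=-1}\psi_t(S)+\sqrt n\,\Delta\le|N|+\frac M\alpha\le\frac{2M}\alpha.$$

For the second bound, let
$$Q=\{s:\ y_s=-1,\ i\in z_s,\ c_s(i)<2^kP\}.$$
The counter of $i$ increases after each position in $Q$, so $|Q|\le2^kP$. The count $B^k_t(i,j)$ increases by one exactly after each $s\in Q$ with $j\in z_s$. Hence
$$B_t^k(i,j)^2=\sum_{s\in Q:\ s<t,\ j\in z_s}\big(2B_s^k(i,j)+1\big).$$
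Substitute this into the definition of $w_t$ and apply (4) at level $\ell-1$:
$$\sum_tV_t=\sum_{s\in Q}\sum_{j\in z_s}\big(2B_s^k(i,j)+1\big)\sum_{t>s:\ j\in z_t}\frac1{c_t(j)^3}\le\sum_{s\in Q}\sum_{j\in z_s}\frac{B_s^k(i,j)+\frac12}{c_s(j)^2}.$$

Now fix $s\in Q$. The variable $i$ passed the overlap rule at position $s$, and $B_s^k\le B_s$. Therefore
$$\sum_{j\in z_s}\frac{B_s^k(i,j)}{c_s(j)^2}\le\theta.$$
The example also passed the size rule, and all counters are at least $P$. By (3),
$$\sum_{j\in z_s}\frac1{2c_s(j)^2}\le\frac{\sigma}{2P}\le\theta.$$
Thus $\sum_tV_t\le2\theta|Q|$, which proves (5). ∎

### A.4. Completing the Proof

For $s\in N$, define
$$Z_s=\sum_{t\in G:\ t>s,\ j_t\in z_s}\frac1{a_t}.$$
A negative example that contains a witness belongs to $N$. Lemma 4 therefore gives
$$\sum_{s\in N}Z_s=\sum_{t\in G}\frac{B_t(j_t,j_t)}{a_t}\ge\frac{|G|}8.\tag{6}$$
For the same reason,
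$$\sum_{s\in N}Z_s^2=\sum_{u\in G}\sum_{t\in G}\frac{B_{\min(t,u)}(j_u,j_t)}{a_u\,a_t}.$$
The summand is symmetric in $t$ and $u$. We may thus keep only the pairs with $a_t\le a_u$, at the cost of a factor of two. For these pairs, $1/(a_ua_t)\le a_u^{-1/2}a_t^{-3/2}$. It follows that
$$\sum_{s\in N}Z_s^2\le2\sum_{u\in G}\frac1{\sqrt{a_u}}\sum_{t\in G}\frac{B_{\min(t,u)}(j_u,j_t)}{a_t^{3/2}}.\tag{7}$$

Fix $u\in G$. By (1), there is a $k\in[L]$ with $2^{k-1}P\le a_u<2^kP$. Every $s<u$ has $c_s(j_u)\le a_u<2^kP$, so
$$B_{\min(t,u)}(j_u,j_t)\le B_t^k(j_u,j_t)\qquad\text{for all }t\in G.$$
Apply Lemma 5 with $i=j_u$, and use $2^kP\le2a_u$. The inner sum in (7) is then at most $2\sqrt{2a_u\theta M/\alpha}$. Hence
$$\sum_{s\in N}Z_s^2\le4|G|\sqrt{2\theta M/\alpha}.\tag{8}$$

Combining (6) and (8) by Cauchy–Schwarz, we obtain
$$\frac{|G|^2}{64}\le|N|\sum_{s\in N}Z_s^2\le\frac M\alpha\cdot4|G|\sqrt{2\theta M/\alpha}.$$
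Lemma 3 gives $|G|\ge M/4$, so $\alpha\le2^{10}\sqrt{2\theta M/\alpha}$. By the choice of parameters, $\theta M=2^{10}nL^3/\alpha$. Substituting,
$$\alpha^2\le2^{15}\sqrt2\,\sqrt{nL^3}<2^{16}\sqrt{nL^3}\le\alpha^2.$$
This contradiction proves Theorem 1. ∎
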